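\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}[section]
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{Single-Input Laplacian Controllability under Fixed Component Tolerances Forces Linear Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A path is Laplacian controllable from a terminal vertex whatever the values of its resistors and capacitors, but its diameter is as large as possible. Other single-input designs reach logarithmic diameter when every component has exactly its nominal value. In this work it is shown that only a constant factor of this improvement survives a fixed tolerance. If a connected undirected network with unit edge weights is controllable by one input for every choice of vertex capacitances in $[1-\eps,1+\eps]$, then every ball of radius $R\ge1$ contains at most $\Gamma(\eps)R$ vertices. The graph and the control vector are otherwise arbitrary. The diameter is thus linear in the number of vertices, and the maximum degree and treewidth are bounded. The same growth bound holds when only the edge weights vary, with a constant that also depends on the maximum degree. Our constants are doubly exponential in $1/\eps$, up to logarithmic factors. In the other direction, the chains of $k$-vertex antiregular graphs of Hsu and Yang are shown to tolerate errors of size $k^{-O(1)}$ in all components, regardless of their length.
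\end{abstract}

\end{frontmatter}

\section{Introduction}
Large installations such as solar farms and sensor arrays consist of many nominally identical units, and giving each unit its own command signal is expensive. An alternative is to let neighboring units exchange their states and to steer the whole network through one input. The scheme can be realized by a circuit with a capacitor at each vertex of a graph and a resistor on each edge. Whether the input can drive the circuit to every state is the Laplacian controllability problem~\cite{rah09}. A path is controllable from a terminal vertex~\cite{par12}, but the signal has to pass through every unit in turn. An antiregular graph is controllable by one input and has diameter at most two~\cite{agu15}, but one of its vertices is adjacent to all the others. Hsu and Yang~\cite{hsu19} interpolated between the two by chaining $n$ antiregular graphs with $k$ vertices each. For $k\ge3$ their network has $kn$ vertices, maximum degree $k-1$ and diameter $3n-1$. For a fixed degree this diameter is still linear in the number of vertices, and much shorter designs exist. For instance, repeatedly attaching a new terminal vertex to every vertex gives single-input controllable trees with $2^j$ vertices and diameter $2j-1$~\cite{hud16,hsu18}.

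These constructions assume that all components are exactly equal, whereas a manufactured component is only guaranteed to lie within a tolerance of its nominal value. If the tolerance box contains an uncontrollable point, then no bound on the control energy is valid throughout the box, even when such points form a null set. The case of unrestricted uncertainty is well understood. A network is controllable for all nonzero off-diagonal entries and all diagonal entries exactly when the input vertices form a zero forcing set~\cite{mon14}. For one input vertex this leaves only the path, in agreement with Fiedler's characterization of tridiagonal matrices~\cite{fie69}. The conflict between controllability for all weights and good connectivity is studied in~\cite{abb19}. The perturbations allowed in those results are arbitrarily large. Small perturbations are measured by the distance to uncontrollability~\cite{eis84} and its structured versions, for which there are algorithms, complexity results and estimates for particular networks~\cite{bia17,zha22}. To our knowledge, it has not been determined whether a fixed small tolerance is compatible with a sublinear diameter.

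In this work we show that it is not. Suppose a connected simple graph is controllable by one input for all vertex capacitances in $[1-\eps,1+\eps]$. We prove that every ball of radius $R\ge 1$ in the graph has at most $\Gamma(\eps)R$ vertices. The input may be connected to any set of vertices with any gains, and no degree bound is assumed. If the capacitances are exact and only the edge weights vary, the conclusion holds with a constant depending also on the maximum degree. Thus every tolerant generalization of a path has the linear volume growth of a path. We then prove that the chains of Hsu and Yang have a tolerance that depends on $k$ but not on $n$. Their linear diameter is therefore of the best possible order among designs whose tolerance does not shrink as the network grows. The results concern the worst case over the box, and our bound on $\Gamma(\eps)$ is too large for numerical use.

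The main difficulty is that a small perturbation must produce an eigenvector \emph{exactly} orthogonal to the control vector, in a graph about which nothing is known. We first perturb the components locally so that many vertices of a given ball resonate at a common frequency. The geometry of numbers then supplies an integer combination of these resonances whose coupling to the input is exponentially small in the \emph{volume} of the ball. Potential theory shows that most couplings within the ball are no smaller than exponential in its \emph{radius}. When the volume is much larger than the radius, the latter couplings can be used to cancel the former exactly.

The model and notation are given in Section~2. Section~3 contains the growth theorem, the tolerance of antiregular chains, and an example showing that the restriction to one input is needed. Open problems are discussed in Section~4.

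\section{Preliminaries}
We write $e_x$ for a standard basis vector and $\|\cdot\|$ for the Euclidean or spectral norm. Logarithms are natural, and $\log^{\pm}t:=\max\{0,\pm\log t\}$. Constants implied by $O(\cdot)$ are absolute, and $0<\eps\le1/2$ throughout. Let $G$ be a connected simple graph with $N\ge2$ vertices, maximum degree $\Delta$ and diameter $D$. The ball $B(v,R)$ is the set of vertices at distance at most $R$ from $v$, where $R$ is an integer. If $Z$ is an oriented vertex--edge incidence matrix of $G$, then $\mathcal{L}:=ZZ^T$ is the Laplacian matrix and $\|\mathcal L\|\le2\Delta$. The graph of a symmetric matrix $A$ joins distinct indices $x,y$ when $A_{xy}\ne0$, and distances and balls for $A$ refer to this graph. The graph of $\mathcal L$ is $G$, and that of $Z^TZ$ is the line graph of $G$. For a real symmetric matrix $H$ we put
\begin{equation}\label{eq:M}
M_H(z):=z(H-zI)^{-1}=-I+H(H-zI)^{-1}.
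\end{equation}
Then $\|M_H(z)\|\le|z|/\im z$ when $\im z>0$.

For $k\ge4$ the $k$-vertex antiregular graph is obtained by adding the vertices $1,\dots,k$ in order. Vertex $j$ is joined to all earlier vertices if $k-j$ is even, and to none of them otherwise. Vertices $1$ and $2$ are the degree-repeating vertices, vertex $k-1$ is terminal, and vertex $k$ is dominating. Denote the Laplacian matrix of this graph by $\mathcal L_A$. The vectors
\begin{equation}\label{eq:vj}
v_j:=\frac{e_1+\dots+e_j-je_{j+1}}{\sqrt{j(j+1)}},\qquad 1\le j\le k-3,
\end{equation}
are orthonormal eigenvectors of $\mathcal L_A$, and their eigenvalues $\zeta_j$ are distinct integers in $[2,k-1]$~\cite{mer98,agu15}. The chain $\mathbb G_n^k$ of~\cite{hsu19} consists of $n$ copies of this graph, called cells. Vertex $k-1$ of each cell is joined to vertex $1$ of the next, and the input is connected to vertex $1$ of the first cell.

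Let $\mathcal C$ and $\mathcal W$ be positive diagonal matrices holding the vertex capacitances and the edge weights, or conductances. With a control vector $b\in\mathbb R^N$, the network evolves according to
\begin{equation}\label{eq:sys}
\mathcal C\dot{\mathbf x}=-Z\mathcal WZ^T\mathbf x+bu(t).
\end{equation}
The usual Laplacian dynamics is the case $\mathcal C=I$, $\mathcal W=I$. In a multiagent system $1/\mathcal C_{xx}$ is the gain of agent $x$. We call $(G,b)$ \emph{$\eps$-tolerant} if (\ref{eq:sys}) is controllable whenever all diagonal entries of $\mathcal C$ and $\mathcal W$ lie in $[1-\eps,1+\eps]$. It is \emph{vertex $\eps$-tolerant} if this is required only for $\mathcal W=I$, and \emph{edge $\eps$-tolerant} if it is required only for $\mathcal C=I$. In the state $\mathcal C^{1/2}\mathbf x$ the system matrix is symmetric, so the Popov--Belevitch--Hautus test takes the following form.

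\begin{thm}[cf.~\cite{chen99}]\label{thm:pbh}
System (\ref{eq:sys}) is uncontrollable if and only if there exist $\lambda\ge0$ and a real $\phi\ne0$ such that $Z\mathcal WZ^T\phi=\lambda\mathcal C\phi$ and $b^T\phi=0$.
\end{thm}

\section{Main Results}
Vertex and edge tolerances can be treated together. Let $A$ be real and positive semidefinite, and let $b$ be a real vector. We call $(A,b)$ \emph{$\eps$-robust} if there are no $\lambda>0$ and real $\phi\ne0$ with
\begin{equation}\label{eq:rob}
b^T\phi=0,\qquad |(A\phi-\lambda\phi)_x|\le\eps\lambda|\phi_x|\quad\text{for all }x.
\end{equation}
As in the Oettli--Prager theorem~\cite{oet64}, the inequalities say exactly that $A\phi=\lambda\mathcal C\phi$ for some diagonal $\mathcal C$ with entries in $[1-\eps,1+\eps]$. By Theorem~\ref{thm:pbh}, vertex $\eps$-tolerance implies that $(\mathcal L,b)$ is $\eps$-robust.

Edge $\eps$-tolerance implies that $(Z^TZ,Z^Tb)$ is $\eps/2$-robust. Indeed, suppose $Z^TZ\psi=\lambda\mathcal W^{-1}\psi$ and $b^TZ\psi=0$, where $\lambda>0$, $\psi\neq0$ and the entries of $\mathcal W^{-1}$ lie in $[1-\eps/2,1+\eps/2]$. Then the entries of $\mathcal W$ lie in $[1-\eps,1+\eps]$, and $Z\psi$ is a nonzero eigenvector of $Z\mathcal WZ^T$ orthogonal to $b$.

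We recall a result of Vaaler, which is also the basis of the form of Siegel's lemma in~\cite{bom83}. It follows from Minkowski's convex body theorem and the fact that every $j$-dimensional central section of a cube $[-1,1]^p$ has volume at least $2^j$.

\begin{thm}[\cite{vaa79}]\label{thm:vaaler}
If a real matrix $\Phi$ has independent columns and $\det(\Phi^T\Phi)<1$, then there is a nonzero integer vector $f$ with $\|\Phi f\|_\infty\le1$.
\end{thm}

Integer vectors are useful here because each of their entries is either zero or at least one in modulus. This turns an additive estimate into the relative estimate required in (\ref{eq:rob}).

\begin{lem}\label{lem:det}
Let $(H,b)$ be $\eps$-robust, and let $\lambda>0$ not be an eigenvalue of $H$. Let $M$ be the principal submatrix of $M_H(\lambda)$ on a set $S$ of $n\ge3$ indices. Let $0<\delta\le\eps/4$, $0<\xi\le1/4$ and $0<\mu\le1\le m$. Suppose that all entries of $M$ have modulus at most $m$, and that $|M_{xy}|<\mu$ for at most $\xi^2n^2$ ordered pairs $x\ne y$. Then $F:=(I+\delta M)^2+\delta^2I$ satisfies
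\begin{equation}\label{eq:det}
\log\det F\ge-\frac{8\delta n}{\eps}-4\xi n\log\frac1\delta-2\log\frac1\mu-\log\frac{2^{11}nm^4}{\delta^6}.
\end{equation}
\end{lem}
\begin{pf}
Let $h$ be the restriction of $M_H(\lambda)b$ to $S$. If $g$ is supported on $S$, then $\phi:=M_H(\lambda)g$ satisfies $H\phi-\lambda\phi=\lambda g$ and $b^T\phi=h^Tg$. Hence no nonzero $g\in\mathbb R^S$ satisfies
\begin{equation}\label{eq:g}
h^Tg=0,\qquad |g_x|\le\eps|(Mg)_x|\quad\text{for all }x\in S.
\end{equation}
We assume that (\ref{eq:det}) fails and construct such a $g$.

Call $y\neq x$ a weak partner of $x$ if $|M_{xy}|<\mu$. Discard the indices having more than $\xi n$ weak partners. There are at most $\xi n$ of them. Among the others choose $o$ with $|h_o|$ largest, and discard $o$ and its weak partners as well. The remaining set $S'$ has $n'\ge n-2\xi n-1>0$ elements. After rescaling $b$ we have $|h_o|\in\{0,1\}$, and
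\[
|h_y|\le|h_o|,\qquad|M_{oy}|\ge\mu\qquad\text{for all }y\in S'.
\]
Put
\[
\theta:=\frac{2\delta}{\eps},\qquad\beta_0:=\frac1{4m},\qquad\sigma:=\frac{\eps\mu}{8m},\qquad\tau:=\sigma\beta_0,
\]
and let $\Phi$ consist of the columns indexed by $S'$ of
\[
\frac1{1-\theta}\begin{bmatrix}I+\delta M\\ \delta I\\ h^T/\tau\end{bmatrix}.
\]
All eigenvalues of $F$ are at least $\delta^2$. The same is then true of its principal submatrix on $S'$ and of the corresponding Schur complement. The determinant formula for a rank-one update gives
\[
\det(\Phi^T\Phi)\le(1-\theta)^{-2n}\,\delta^{-2(n-n')}\Bigl(1+\frac{n}{\delta^2\tau^2}\Bigr)\det F.
\]
Since $\theta\le1/2$, the first factor is at most $e^{8\delta n/\eps}$. The second is at most $\delta^{-4\xi n-2}$, and the third at most $2^{11}nm^4\mu^{-2}\delta^{-4}$. The failure of (\ref{eq:det}) thus gives $\det(\Phi^T\Phi)<1$. By Theorem~\ref{thm:vaaler} there is a nonzero integer vector $f$ supported on $S'$ with
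\[
|h^Tf|\le\tau,\qquad|f_x+\delta(Mf)_x|\le1-\theta\quad\text{for all }x\in S.
\]
If $f_x\ne0$, then $\delta|(Mf)_x|\ge|f_x|-1+\theta\ge\theta|f_x|$, that is, $\eps|(Mf)_x|\ge2|f_x|$.

If $h_o=0$, then $g=f$ satisfies (\ref{eq:g}). Otherwise fix $y$ with $f_y\ne0$ and consider
\[
g:=f+\beta e_y+\gamma e_o,\qquad|\beta|,|\gamma|\le\beta_0.
\]
This vector is nonzero, and each entry of $Mg-Mf$ has modulus at most $1/2$. On the support of $f$ we have $\eps|(Mg)_x|\ge2|f_x|-1/2\ge|g_x|$. So the inequality in (\ref{eq:g}) holds at every $x\ne o$.

If $|h_y|\ge\sigma$, take $\gamma=0$ and $\beta=-h^Tf/h_y$, which gives (\ref{eq:g}). If $|h_y|<\sigma$, choose $\beta=\pm\beta_0$ so that $|(Mf)_o+\beta M_{oy}|\ge\beta_0\mu$, and take $\gamma=-(h^Tf+\beta h_y)/h_o$. Then $h^Tg=0$ and
\[
|\gamma|\le2\sigma\beta_0=\frac{\eps\beta_0\mu}{4m},\qquad
|(Mg)_o|\ge\beta_0\mu-m|\gamma|\ge\frac34\beta_0\mu.
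\]
Thus (\ref{eq:g}) holds in this case too, a contradiction.\qed
\end{pf}

To verify the hypotheses on the entries of $M$, we average over $\lambda$. For $Y\ge4$ let $\nu$ be the probability measure on $[0,Y]$ with density $1/(\pi\sqrt{\lambda(Y-\lambda)})$. It is the equilibrium measure of this interval~\cite{saf97}, so
\begin{equation}\label{eq:pot}
\int\log|\lambda-w|\,d\nu(\lambda)\ge\log\frac Y4\quad\text{for all }w\in\mathbb C,
\end{equation}
with equality for $w\in[0,Y]$. We also use Boole's identity~\cite{boo57}: for a real symmetric $H$, a real unit vector $v$ and $t>0$, the set $\{\lambda\in\mathbb R:|v^T(H-\lambda I)^{-1}v|>t\}$ has Lebesgue measure $2/t$.

\begin{lem}\label{lem:coup}
Let $H$ be real symmetric with spectrum in $[0,Y]$. For all indices $x,y$ and all $t>0$,
\begin{equation}\label{eq:tail}
\nu\{\lambda:|M_H(\lambda)_{xy}|>t\}\le\sqrt{8/t}.
\end{equation}
If $x$ and $y$ are at distance $\ell\ge1$ and $c_{xy}:=(H^\ell)_{xy}\ne0$, then
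\begin{equation}\label{eq:logm}
\int\log^-|M_H(\lambda)_{xy}|\,d\nu\le6+\ell\log Y-\log|c_{xy}|.
\end{equation}
\end{lem}
\begin{pf}
Apply Boole's identity to $(e_x\pm e_y)/\sqrt2$, or to $e_x$ if $x=y$. Since $0\le\lambda\le Y$, the set in (\ref{eq:tail}) has Lebesgue measure at most $4Y/t$. Among sets of a given Lebesgue measure $L$, the value of $\nu$ is largest for two equal end intervals, and there it is at most $\sqrt{2L/Y}$. This proves (\ref{eq:tail}), and integrating (\ref{eq:tail}) gives $\int\log^+|M_H(\lambda)_{xy}|\,d\nu\le6$.

Since $(H^j)_{xy}=0$ for $j<\ell$, the expansion of $M_H(\lambda)_{xy}$ at infinity begins with $-c_{xy}\lambda^{-\ell}$. Hence $M_H(\lambda)_{xy}=-c_{xy}\,q(\lambda)/\det(\lambda I-H)$, where $q$ is monic and its degree is $\ell$ less than that of the denominator. By (\ref{eq:pot}),
\[
\int\log|M_H(\lambda)_{xy}|\,d\nu\ge\log|c_{xy}|-\ell\log(Y/4).
\]
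Now (\ref{eq:logm}) follows from $\log^-=\log^+-\log$.\qed
\end{pf}

The next lemma is the central step. It says that in a robust network the number of indices resonating at a common complex frequency is at most proportional to the diameter of the set they form.

\begin{lem}\label{lem:core}
Let $A$ be a positive semidefinite integer matrix with a connected graph and $\|A\|\le a$, where $a\ge2$. Suppose $(A,b)$ is $\eps$-robust. Let $Q$ be positive diagonal with $1\le Q_{xx}^2\le1+\eps/8$, and let $z\in\mathbb C$ and $\kappa\ge1$ satisfy $1\le|z|\le\kappa\im z$. If $S$ is a set of $n$ indices with mutual distances at most $R$, where $R\ge1$, and
\begin{equation}\label{eq:res}
\re\sum_{x\in S}M_{QAQ}(z)_{xx}\le-\frac{13n}{\eps},
\end{equation}
then $n\le(\kappa/\eps)^{O(1)}R\sqrt a\log a$.
\end{lem}
\begin{pf}
We may assume $n\ge3$. Put $\eps':=\eps/2$ and $Y:=4a$.

\emph{Step 1: removing cancellations between shortest paths.} Let $\rho:=\eps/(10\kappa^2)$. Let $P$ be positive diagonal with $P_{xx}^2=1+\rho U_x$, where the $U_x$ are independent and uniform on $[0,1]$. Put $T:=PQ$ and $H:=TAT$. Then $1\le T_{xx}^2\le1+\eps/4$, so $2\|H\|\le Y$. The equation $H\phi=\lambda\mathcal C\phi$ implies $A(T\phi)=\lambda\mathcal CT^{-2}(T\phi)$. Therefore $(H,Tb)$ is $\eps'$-robust. With $M_0:=M_{QAQ}(z)$ we have
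\[
M_H(z)=P^{-1}\bigl(I+M_0(I-P^{-2})\bigr)^{-1}M_0P^{-1},
\]
which gives $\|M_H(z)-M_0\|\le4\rho\kappa^2\le1$. Let $M(\zeta)$ be the principal submatrix of $M_H(\zeta)$ on $S$. By (\ref{eq:res}),
\begin{equation}\label{eq:res2}
\re\tr M(z)\le-6n/\eps'.
\end{equation}

Let $x,y\in S$ be at distance $\ell\ge1$. The number $c_{xy}/(T_{xx}T_{yy})$ is a sum over the shortest paths from $x$ to $y$. Each path contributes the product of its entries of $A$ and of the numbers $T_{ww}^2$ at its interior indices $w$. The sum is thus a polynomial of degree $\ell-1$ in the $U_w$, affine in each of them. Different shortest paths have different interior sets, and $A$ is an integer matrix. So some monomial of degree $\ell-1$ has a coefficient of modulus at least $\rho^{\ell-1}$. Apply the inequality
\[
\int_0^1\log|\alpha U+\beta|\,dU\ge\log|\alpha|-\log(2e)
\]
successively to the variables of this monomial. It follows that the expectation of $\log|c_{xy}|$ is at least $-R\log(2e/\rho)$. Fix $P$ for which the average of $\log|c_{xy}|$ over the pairs in $S$ is at least this number. Let $\Theta(\lambda)$ be the average of $\log^-|M(\lambda)_{xy}|$ over the ordered pairs $x\neq y$ in $S$. Lemma~\ref{lem:coup} gives
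\begin{equation}\label{eq:K}
\int\Theta\,d\nu\le K:=6+R\log(2eY/\rho).
\end{equation}

\emph{Step 2: real frequencies with a small determinant.} Put $\delta:=\eps'/(1+\kappa)^2\le\eps'/4$ and
\[
X(\zeta):=(1+\iu\delta)I+\delta M(\zeta).
\]
For real $\lambda$ outside the spectrum of $H$ we have $|\det X(\lambda)|^2=\det F(\lambda)$, where $F(\lambda):=(I+\delta M(\lambda))^2+\delta^2I$. Since $H$ is positive semidefinite, (\ref{eq:M}) shows that $M(\zeta)$ has a positive semidefinite imaginary part when $\im\zeta>0$. So the rational function $\det X$ has no zeros or poles in the open upper half-plane. Its log modulus is therefore a constant plus finitely many terms $\pm\log|\zeta-w|$ with $\im w\le0$. Each such term is the Poisson integral of its boundary values. For the probability measure $d\omega:=\im z\,d\lambda/(\pi|\lambda-z|^2)$ we obtain
\begin{align*}
\int\log\det F\,d\omega&=\log\det\bigl(X(z)^*X(z)\bigr)\le\tr\bigl(X(z)^*X(z)-I\bigr)\\
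&\le2\delta\re\tr M(z)+\delta^2(1+\kappa)^2n\le-11\delta n/\eps',
\end{align*}
where the last step uses (\ref{eq:res2}).

Let $\Omega$ be the set of real $\lambda$ outside the spectrum of $H$ for which
\begin{equation}\label{eq:small}
\log\det F(\lambda)\le-10\delta n/\eps'.
\end{equation}
Since $\log\det F\ge-2n\log(1/\delta)$ wherever it is defined, we have
\[
\omega(\Omega)\ge\frac{\delta}{2\eps'\log(1/\delta)}\ge\delta^2.
\]
If $\lambda\le0$ or $\lambda\ge Y$, then $\|M(\lambda)\|\le2$ and $\log\det F(\lambda)\ge-8\delta n$. Hence $\Omega\subset(0,Y)$. On this interval, using $\lambda\le|z|+|\lambda-z|$ and $|\lambda-z|\ge\im z$, we get
\[
\frac{d\omega}{d\nu}\le\frac{\sqrt{\lambda Y}\,\im z}{|\lambda-z|^2}\le\frac{\sqrt{2Y|z|}}{\im z}\le\Lambda:=\kappa\sqrt{2Y}.
\]

\emph{Step 3: choice of the frequency.} Suppose $n\ge C_0\Lambda K\delta^{-8}$, where $C_0$ is a large absolute constant. By (\ref{eq:K}), the part of $\Omega$ on which $\Theta>\delta^6n$ has $\omega$-measure at most $\Lambda K/(\delta^6n)$. By (\ref{eq:tail}), the part on which some entry of $M$ exceeds $n^8$ in modulus has $\omega$-measure at most $3\Lambda/n^2$. These two numbers sum to less than $\delta^2$, so some $\lambda\in\Omega$ lies in neither part.

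At this $\lambda$, at most $\delta^4n^2$ ordered pairs $x\neq y$ have $|M_{xy}|<e^{-\delta^2n}$. Apply Lemma~\ref{lem:det} to $(H,Tb)$ with $\eps'$ in place of $\eps$, and with $\xi=\delta^2$, $\mu=e^{-\delta^2n}$ and $m=n^8$. Comparing (\ref{eq:det}) with (\ref{eq:small}) yields
\[
8\delta n\le\frac{2\delta n}{\eps'}\le6\delta^2n\log\frac1\delta+O\Bigl(\log\frac n\delta\Bigr)\le6\delta n+O\Bigl(\log\frac n\delta\Bigr).
\]
This is false when $C_0$ is large, because $n\ge C_0\delta^{-8}$. Thus $n<C_0\Lambda K\delta^{-8}$, which is the required bound.\qed
\end{pf}

We next show that a resonance can be created near any index around which the row sums are bounded. The decay estimate in the proof is an elementary form of that of Combes and Thomas~\cite{com73}.

\begin{lem}\label{lem:well}
For every $d\ge2$ there are an integer $R_0$, a number $\kappa\ge1$ and a finite set $\mathcal Z$ of points $z$ with $1\le|z|\le\kappa\im z$, depending only on $d$ and $\eps$, such that
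\[
\log R_0=O\bigl(\eps^{-1}\log^2(d/\eps)\bigr),\qquad\kappa,\,|\mathcal Z|\le(d/\eps)^{O(R_0)},
\]
and the following holds. Let $A$ be a positive semidefinite integer matrix with positive diagonal, and suppose the rows indexed by $B(o,R_0)$ have absolute sums at most $d$. Then there are $r<R_0$, $x\in B(o,r)$ and $z\in\mathcal Z$ such that
\[
\re M_{QAQ}(z)_{xx}\le-14/\eps
\]
for every positive diagonal $Q$ whose squared entries equal $1+\eps/8$ on $B(o,r)$ and $1$ on $B(o,R_0)\setminus B(o,r)$.
\end{lem}
\begin{pf}
Put $s:=\eps/8$, $q:=1-s/4$ and $J:=\lceil4s^{-1}\log d\rceil$. Starting from $r_0:=0$, define
\[
\eta_j:=10^{-5}\eps^3d^{-r_j},\qquad
r_{j+1}:=r_j+1+\Bigl\lceil\frac4s\log\frac{8d^2}{s\eta_j^2}\Bigr\rceil.
\]
Let $R_0:=r_J+1$ and $\kappa:=2d/\eta_J$. Let $\mathcal Z$ consist of the points $(p+\iu)\eta_j$ with modulus in $[1,2d]$, where $j<J$ and $p$ is a positive integer. The stated bounds follow from $|\mathcal Z|\le J\kappa$ and $r_{j+1}+1=O(\eps^{-1}\log(d/\eps))(r_j+1)$.

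Let $a_j$ be the norm of the principal submatrix of $A$ on $B(o,r_j)$. Since $1\le a_0\le a_J\le d\le(1+s/2)^J$, some $j<J$ satisfies $a_{j+1}\le(1+s/2)a_j$. Write $r:=r_j$, $r':=r_{j+1}$ and $\eta:=\eta_j$. The principal submatrix $H'$ of $H:=QAQ$ on $B(o,r')$ does not depend on the unspecified entries of $Q$. Partition it into blocks $H_{11},H_{12},H_{21},H_{22}$, where the first part is $B(o,r)$ and the second part may be empty. Its largest eigenvalue $\lambda_0=\|H'\|$ satisfies
\[
(1+s)a_j\le\lambda_0\le(1+s)d,\qquad\|H_{22}\|\le a_{j+1}\le q\lambda_0.
\]
Let $\psi$ be a corresponding unit eigenvector, with parts $\psi^{(1)}$ and $\psi^{(2)}$. The equation $(\lambda_0I-H_{22})\psi^{(2)}=H_{21}\psi^{(1)}$ gives $\|\psi^{(2)}\|\le4\|\psi^{(1)}\|/s$, so $\|\psi^{(1)}\|^2\ge s^2/17$. As $|B(o,r)|\le d^r$, some $x\in B(o,r)$ has $\psi_x^2\ge s^2d^{-r}/17$.

Choose $z\in\mathcal Z$ with $\im z=\eta$ and $\lambda_0+\eta\le\re z\le\lambda_0+2\eta$. Every eigenvalue of $H'(H'-zI)^{-1}$ has a nonpositive real part. Keeping only the contribution of $\lambda_0$ in (\ref{eq:M}) gives
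\begin{equation}\label{eq:trunc}
\re M_{H'}(z)_{xx}\le-1-\frac{2\lambda_0\psi_x^2}{5\eta}\le-1-\frac{14}\eps.
\end{equation}

It remains to pass from $H'$ to $H$. The vector $g:=(H'-zI)^{-1}e_x$ has norm at most $1/\eta$, and
\[
g^{(2)}=\sum_{p\ge0}z^{-p-1}H_{22}^pH_{21}g^{(1)}.
\]
The term with index $p$ has norm at most $q^p/\eta$ and is supported in $B(o,r+p+1)$. So the part of $g$ at distance $r'$ from $o$ has norm at most $4q^{r'-r-1}/(s\eta)$. Extend $g$ by zero. Only this part contributes to $(H-zI)g-e_x$, and it does so through a block of $A$ of norm at most $d$. Multiplying by $z(H-zI)^{-1}$ gives
\[
|M_H(z)_{xx}-M_{H'}(z)_{xx}|\le\frac{2d}{\eta}\cdot\frac{4d\,q^{r'-r-1}}{s\eta}\le1
\]
by the definition of $r'$. Together with (\ref{eq:trunc}) this proves the lemma.\qed
\end{pf}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following statements hold for every connected simple graph $G$, every $b\in\mathbb R^N$, every vertex $v$ and every $R\ge1$.
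\begin{enumerate}
\item[(a)] If $(G,b)$ is vertex $\eps$-tolerant, then $|B(v,R)|\le\Gamma(\eps)R$, where
\[
\Gamma(\eps):=\exp\exp\bigl(C\eps^{-1}\log^2(1/\eps)\bigr).
\]
\item[(b)] If $(G,b)$ is edge $\eps$-tolerant, then $|B(v,R)|\le\Gamma(\eps,\Delta)R$, where
\[
\Gamma(\eps,\Delta):=\exp\exp\bigl(C\eps^{-1}\log^2(\Delta/\eps)\bigr).
\]
\end{enumerate}
\end{thm}
\begin{pf}
Let $A$, $a$ and $b$ be as in Lemma~\ref{lem:core}, and assume that $A$ has a positive diagonal. Fix $d\ge2$ and take $R_0,\kappa,\mathcal Z$ from Lemma~\ref{lem:well}. For an index $v$, let $U$ be the set of indices in $B(v,R+2R_0)$ whose rows have absolute sum greater than $d$. We first show that
\begin{equation}\label{eq:claim}
|B(v,R)|\le(d/\eps)^{O(R_0)}\bigl(|U|+R\sqrt a\log a\bigr).
\end{equation}

Delete the rows and columns in $U$ to obtain $A^\circ$. Choose a maximal subset of $B(v,R)\setminus U$ whose mutual distances for $A^\circ$ exceed $2R_0$. It has at least $d^{-2R_0}|B(v,R)\setminus U|$ elements. Lemma~\ref{lem:well} applies to $A^\circ$ at each of them. Retain those elements for which the lemma gives the most frequent $z\in\mathcal Z$. Their number satisfies
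\[
n\ge\frac{|B(v,R)\setminus U|}{d^{2R_0}|\mathcal Z|}.
\]
Their balls of radius $R_0$ for $A^\circ$ are disjoint. So a single matrix $Q$, with entries $1$ outside these balls, meets all the requirements of the lemma at once. Let $S$ consist of the $n$ resulting indices $x$. Their mutual distances for $A$ are at most $2R+2R_0$.

Let $H:=QAQ$, and let $H^\circ$ be $H$ with the rows and columns in $U$ deleted. By the Schur complement formula, the submatrices of $M_H(z)$ and $M_{H^\circ}(z)$ on $S$ differ by a matrix of rank at most $|U|$. The norm of the difference is at most $2\kappa$. Therefore
\[
\re\sum_{x\in S}M_H(z)_{xx}\le-\frac{14n}{\eps}+2\kappa|U|.
\]
Either $n\le2\kappa|U|$, or (\ref{eq:res}) holds and Lemma~\ref{lem:core} bounds $n$. In both cases (\ref{eq:claim}) follows.

To prove (b), apply (\ref{eq:claim}) to $(Z^TZ,Z^Tb)$ with $\eps/2$ in place of $\eps$ and with $a=d=2\Delta$. The absolute row sums of $Z^TZ$ are at most $2\Delta$, so $U$ is empty. The edges of a breadth-first spanning tree of the ball $B(v,R)$ of $G$ lie in one ball of radius $R$ of the line graph. This gives (b).

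To prove (a), take $A=\mathcal L$ and $a=2\Delta$. We must count the vertices of large degree, which turn out to resonate without any perturbation. Put $t:=\eps/40$ and $d_0:=8t^{-4}$. For $p\ge d_0$ let $z:=p(1+2t+\iu t)$, and let $x$ be a vertex with degree $d_x\in[p,(1+t)p]$. Since $\|\mathcal Le_x-d_xe_x\|=\sqrt{d_x}$,
\[
\Bigl|M_{\mathcal L}(z)_{xx}-\frac z{d_x-z}\Bigr|\le\frac{|z|\sqrt{d_x}}{(tp)^2}\le\frac{\sqrt8}{t^2\sqrt p}\le1.
\]
Moreover $tp\le\re z-d_x\le2tp$, so
\[
\re\frac z{d_x-z}=-1+\re\frac{d_x}{d_x-z}\le-1-\frac2{5t}=-1-\frac{16}\eps.
\]
Apply Lemma~\ref{lem:core} with $Q=I$ and with $2/t$ in place of $\kappa$. A ball of radius $R$ contains at most $\eps^{-O(1)}R\sqrt\Delta\log(2\Delta)$ such vertices. The range from $d_0$ to $\Delta$ is covered by $O(\eps^{-1}\log(2\Delta))$ intervals $[p,(1+t)p]$. With $d:=2d_0$ we thus have
\[
|U|\le\eps^{-O(1)}(R+2R_0)\sqrt\Delta\log^2(2\Delta),
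\]
and (\ref{eq:claim}) becomes
\begin{equation}\label{eq:boot}
|B(v,R)|\le\Gamma_0R\sqrt\Delta\log^2(2\Delta),
\end{equation}
where $\Gamma_0=\exp\exp(O(\eps^{-1}\log^2(1/\eps)))$. Now take $R=1$ and a vertex $v$ of maximum degree. Then $\Delta\le\Gamma_0\sqrt\Delta\log^2(2\Delta)$, so $\Delta\le\Gamma_0^{O(1)}$. Substituting this back into (\ref{eq:boot}) proves (a).\qed
\end{pf}

A graph in which every ball of radius $R\ge1$ has at most $cR$ vertices has treewidth at most $49c^2+30c$~\cite[Theorem~1]{cam22}. Combining this with the cases $R=D$ and $R=1$ of Theorem~\ref{thm:main} gives the following.

\begin{cor}\label{cor:diam}
If $(G,b)$ is vertex $\eps$-tolerant, then $D\ge N/\Gamma(\eps)$, $\Delta<\Gamma(\eps)$, and the treewidth of $G$ is at most $49\Gamma(\eps)^2+30\Gamma(\eps)$. If $(G,b)$ is edge $\eps$-tolerant, the bounds on the diameter and treewidth hold with $\Gamma(\eps,\Delta)$. In particular, if $D/N\to0$ along a sequence of single-input networks, then for every $\eps$ only finitely many of them are $\eps$-tolerant.
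\end{cor}

Any one controllable network has some positive tolerance, by continuity. For antiregular chains we now show that the tolerance does not deteriorate with the length. The proof uses the eigenvector pattern found in~\cite{hsu19} for the nominal chain, in which the entries at vertices $1,\dots,k-2$ of the first cell are equal.

\begin{thm}\label{thm:chain}
There is an absolute constant $C_1\ge1$ such that, for all $k\ge4$ and $n\ge1$, the chain $\mathbb G_n^k$ with its input is $k^{-C_1}$-tolerant. The same holds if one more vertex is attached to the input vertex and the input is moved to the new vertex.
\end{thm}
\begin{pf}
In this proof $\lesssim$ denotes an inequality up to a factor $k^{O(1)}$. Consider component values in $[1-\eps,1+\eps]$, and suppose $\lambda$ and $\phi\neq0$ are as in Theorem~\ref{thm:pbh}. Then $0\le\lambda\le6k$. If the extra vertex is present, its row forces $\phi$ to vanish also at vertex $1$ of the first cell, and the extra edge carries no current. So it suffices to treat $\mathbb G_n^k$.

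Let $m_i$ be the largest modulus of an entry of $\phi$ in cell $i$, with $m_0=m_{n+1}=0$. Let $J_i$ be the weight of the edge from cell $i$ to cell $i+1$ times the increase of $\phi$ along that edge, with $J_0=J_n=0$. The restriction $y$ of $\phi$ to cell $i$ satisfies
\begin{equation}\label{eq:cell}
(\mathcal L_A-\lambda I)y=-J_{i-1}e_1+J_ie_{k-1}+w,\qquad\|w\|\lesssim\eps m_i.
\end{equation}
Row $k-1$ shows that $|J_i|\lesssim m_i$. Applied to the preceding cell, this gives $|J_{i-1}|,|y_1|\lesssim m_{i-1}$. Both quantities are zero when $i=1$.

Put $\mathcal E_i:=m_{i-1}+\eps m_i$. Let $c$ be the mean of $y_1,\dots,y_{k-2}$, and let $\alpha_j:=v_j^Ty$ with $v_j$ from (\ref{eq:vj}). Use in turn the mean of the first $k-2$ rows of (\ref{eq:cell}), row $k$, and row $k-1$. Up to errors $\lesssim\mathcal E_i$, they give
\begin{equation}\label{eq:three}
y_k=(1-\lambda)c,\quad y_{k-1}=(\lambda^2-k\lambda+1)c,\quad J_i=\lambda(\lambda-1)(k-\lambda)c.
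\end{equation}
In particular $m_i\lesssim|c|+\sum_j|\alpha_j|+\mathcal E_i$. Let $v_{j1}\ge1/k$ be the first entry of $v_j$. Multiplying (\ref{eq:cell}) by $v_j^T$ and expanding $y_1$, respectively, we get
\begin{align}
|(\zeta_j-\lambda)\alpha_j+J_{i-1}v_{j1}|&\lesssim\eps m_i,\label{eq:alpha}\\
\Bigl|c+\sum_j\alpha_jv_{j1}\Bigr|=|y_1|&\lesssim m_{i-1}.\label{eq:entry}
\end{align}

Let $\gamma:=\min_j|\lambda-\zeta_j|$, attained at $j_0$, and suppose first that $\gamma\le1/2$. Inequality (\ref{eq:alpha}) for cell $i+1$ and $j=j_0$ gives $|J_i|\lesssim(\gamma+\eps)m_{i+1}$. This also holds for $i=n$. Since $3/2\le\lambda\le k-1/2$, the last relation in (\ref{eq:three}) gives $|c|\lesssim\mathcal E_i+(\gamma+\eps)m_{i+1}$. For $j\ne j_0$ we have $|\lambda-\zeta_j|\ge1/2$, so $|\alpha_j|\lesssim\mathcal E_i$ by (\ref{eq:alpha}). Finally (\ref{eq:entry}) bounds $\alpha_{j_0}$. Hence, for some $K=k^{O(1)}\ge1$ independent of $\gamma$ and $\eps$,
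\[
m_i\le K\bigl(m_{i-1}+\eps m_i+(\gamma+\eps)m_{i+1}\bigr),\qquad1\le i\le n.
\]
Put $\gamma_0:=1/(20K^2)$, and suppose $\gamma,\eps\le\gamma_0$. At an index $i$ maximizing $(4K)^{-i}m_i$ we have $m_i>0$ and
\[
m_i\le\Bigl(\frac14+K\eps+4K^2(\gamma+\eps)\Bigr)m_i\le\frac7{10}m_i,
\]
a contradiction.

It remains to consider $\gamma>\gamma_0$. Since $1/\gamma_0=k^{O(1)}$, inequality (\ref{eq:alpha}) gives $|\alpha_j|\lesssim\mathcal E_i$ for all $j$. Then (\ref{eq:entry}) gives $|c|\lesssim\mathcal E_i$, so $m_i\lesssim m_{i-1}+\eps m_i$. If $\eps=k^{-C_1}$ with $C_1$ large enough, then $\eps\le\gamma_0$ and the last term can be absorbed on the left. Starting from $m_0=0$ we get $\phi=0$, again a contradiction.\qed
\end{pf}

The chain has $N=kn$ and $D=3n-1$. Taking $k=\lfloor\eps^{-1/C_1}\rfloor$ shows that the constant in Corollary~\ref{cor:diam} must grow as the tolerance decreases.

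\begin{cor}\label{cor:sharp}
Let $\eps\le4^{-C_1}$. Every $\eps$-tolerant single-input network satisfies $D\ge N/\Gamma(\eps)$, and there are arbitrarily large $\eps$-tolerant antiregular chains with $D\le4\eps^{1/C_1}N$.
\end{cor}

\begin{exmp}\label{ex:two}
Theorem~\ref{thm:main} fails for two inputs. Take two paths $p_0,\dots,p_\ell$ and $q_0,\dots,q_{\ell^2}$, join $p_j$ to $q_{j\ell}$ for $0\le j\le\ell$, and connect independent inputs to $p_0$ and $q_0$. Suppose $Z\mathcal WZ^T\phi=\lambda\mathcal C\phi$ and $\phi$ vanishes at both input vertices. The row of $p_0$ forces $\phi$ to vanish at $p_1$. The rows of $q_0,\dots,q_{\ell-1}$ force it to vanish at $q_1,\dots,q_\ell$. Repeating the argument gives $\phi=0$. The network is therefore controllable for all positive component values. Its maximum degree is at most three, it has more than $\ell^2$ vertices, and its diameter is at most $2\ell+2$.
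\end{exmp}

\section{Conclusions and Future Works}
We have studied how far the single-input Laplacian controllability of a path can be generalized when nominally identical components are known only within a fixed tolerance. Tolerance to errors in the capacitances forces linear volume growth, and hence linear diameter, bounded degree and bounded treewidth. For graphs of bounded degree, tolerance to errors in the edge weights forces linear growth as well. Chains of antiregular graphs show that any constant factor can be gained over the diameter of a path, at a tolerance polynomially small in that factor.

Several questions remain. The largest possible ratio $N/D$ at tolerance $\eps$ lies between a power of $1/\eps$ and the doubly exponential $\Gamma(\eps)$, and we have not closed this gap. The loss comes from Lemma~\ref{lem:well}, since the bound in Lemma~\ref{lem:core} is polynomial in its parameters. We also do not know whether the dependence on $\Delta$ in Theorem~\ref{thm:main}(b) can be removed. Linear growth is necessary but not sufficient, as a cycle shows, and it is natural to ask whether every tolerant graph lies within a bounded distance of one of its shortest paths. Finally, Example~\ref{ex:two} raises the question of whether $p$ inputs and a fixed tolerance allow at most a constant times $D^p$ vertices.

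\begin{thebibliography}{99}
\bibitem{rah09} A.~Rahmani, M.~Ji, M.~Mesbahi, M.~Egerstedt, Controllability of multi-agent systems from a graph-theoretic perspective, SIAM J. Control Optim. 48 (2009) 162--186.
\bibitem{par12} G.~Parlangeli, G.~Notarstefano, On the reachability and observability of path and cycle graphs, IEEE Trans. Automat. Control 57 (2012) 743--748.
\bibitem{agu15} C.~O. Aguilar, B.~Gharesifard, Laplacian controllability classes for threshold graphs, Linear Algebra Appl. 471 (2015) 575--586.
\bibitem{hsu19} S.-P. Hsu, P.-Y. Yang, Generalizing Laplacian controllability of paths, arXiv:1902.05671.
\bibitem{hud16} M.~Hudoba de Badyn, M.~Mesbahi, Growing controllable networks via whiskering and submodular optimization, arXiv:1609.08733.
\bibitem{hsu18} S.-P. Hsu, Laplacian controllability of interconnected graphs, arXiv:1808.03022.
\bibitem{mon14} N.~Monshizadeh, S.~Zhang, M.~K. Camlibel, Zero forcing sets and controllability of dynamical systems defined on graphs, IEEE Trans. Automat. Control 59 (2014) 2562--2567.
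\bibitem{fie69} M.~Fiedler, A characterization of tridiagonal matrices, Linear Algebra Appl. 2 (1969) 191--197.
\bibitem{abb19} W.~Abbas, M.~Shabbir, A.~Y. Yazicioglu, A.~Akber, On the trade-off between controllability and robustness in networks of diffusively coupled agents, arXiv:1903.05524.
\bibitem{eis84} R.~Eising, Between controllable and uncontrollable, Systems Control Lett. 4 (1984) 263--264.
\bibitem{bia17} G.~Bianchin, P.~Frasca, A.~Gasparri, F.~Pasqualetti, The observability radius of networks, arXiv:1612.06120.
\bibitem{zha22} Y.~Zhang, Y.~Xia, Y.~Zhan, On real structured controllability/stabilizability/stability radius: complexity and unified rank-relaxation based methods, arXiv:2201.01112.
\bibitem{mer98} R.~Merris, Laplacian graph eigenvectors, Linear Algebra Appl. 278 (1998) 221--236.
\bibitem{chen99} C.-T. Chen, Linear System Theory and Design, 3rd ed., Oxford University Press, 1999.
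\bibitem{oet64} W.~Oettli, W.~Prager, Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides, Numer. Math. 6 (1964) 405--409.
\bibitem{bom83} E.~Bombieri, J.~Vaaler, On Siegel's lemma, Invent. Math. 73 (1983) 11--32.
\bibitem{vaa79} J.~D. Vaaler, A geometric inequality with applications to linear forms, Pacific J. Math. 83 (1979) 543--553.
\bibitem{saf97} E.~B. Saff, V.~Totik, Logarithmic Potentials with External Fields, Springer, 1997.
\bibitem{boo57} G.~Boole, On the comparison of transcendents, with certain applications to the theory of definite integrals, Philos. Trans. Roy. Soc. London 147 (1857) 745--803.
\bibitem{com73} J.~M. Combes, L.~Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973) 251--270.
\bibitem{cam22} R.~Campbell, M.~Distel, J.~P. Gollin, D.~J. Harvey, K.~Hendrey, R.~Hickingbotham, B.~Mohar, D.~R. Wood, Graphs of linear growth have bounded treewidth, arXiv:2210.13720.
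\end{thebibliography}
\end{document}
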